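# Learning Multivariate Decision Trees: Tight Hardness of Star-Nested Horn Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decisions of multivariate decision trees with star-nested Horn tests can be explained in polynomial time. Carbonnel et al. asked how hard it is to find an optimal split in this language. For all constants $\beta,\delta\in(0,1)$, we show that it is NP-hard to distinguish two kinds of balanced samples of $N$ distinct boolean examples with $N^{O(1)}$ features. In the first, a single split has accuracy at least $1-2^{-(\log N)^\beta}$, and a tree with at most $(\log N)^{1-\beta}$ splits makes no error. In the second, every classifier built from $s$ star-nested Horn, star-nested anti-Horn or square 2CNF tests is correct on at most $N/2+sN^\delta$ examples. Thus, unless P = NP, neither the best impurity decrease of a split nor the size of the smallest error-free tree can be approximated within a factor $N^{1-\delta}$, although a factor $N$ is trivial on such samples. A complementary algorithm shows that $N^\delta$ cannot be replaced by $N^{o(1)}$ unless NP has subexponential-time algorithms. Affine and oblique tests are not covered.

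## 1 Background

A multivariate decision tree (MDT) may test a relation on several features at each internal node. It is an $\mathcal L$-DT if all these relations come from the language $\mathcal L$. Carbonnel, Cooper, Hebrard, Morales and Marques-Silva [3] classified the finite boolean languages closed under complement for which one can check, in polynomial time, that a set of features suffices to explain a decision. Assuming P ≠ NP, these are the sublanguages of four languages: star-nested Horn, star-nested anti-Horn, square 2CNF, and linear equations over GF(2). The first three remain tractable over ordered finite domains.

To use one of these languages, one must also be able to learn trees in it. Top-down learners do this by repeatedly choosing a best split. Square 2CNF splits can be enumerated, since they involve at most four features. The complexity of finding an optimal star-nested split is left open in [3, Section 7]. We show that it is NP-hard even to find a split that is noticeably better than guessing, when an almost perfect split exists.

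There are $n$ features with a fixed domain $D=\{0,\dots,d-1\}$, $d\ge2$. As in [3], a *UI-literal* is either positive, $x_i\ge a$, or negative, $x_i<a$, with $a\in D\setminus\{0\}$. On boolean values we write $x_i$ and $\neg x_i$ for $x_i\geq 1$ and $x_i<1$. Logarithms are to base 2.

**Definition 1** ([3]). *A relation is* generalised star-nested Horn *if there are sets $\emptyset=S_0\subset S_1\subset\dots\subset S_k$ of negative UI-literals such that the relation is a conjunction of clauses of the form $\bigvee S_i$ or $\pi\vee\bigvee S_i$, with $\pi$ a positive UI-literal. Exchanging positive and negative literals gives the* generalised star-nested anti-Horn *relations.*

We write $\mathcal L_{GH}$, $\mathcal L_{GA}$ and $\mathcal L_{GS}$ for the languages of generalised star-nested Horn, star-nested anti-Horn and square 2CNF relations, each together with all unary relations. The only property of $\mathcal L_{GS}$ we need is that its relations depend on at most four features. Every conjunction of positive literals belongs to $\mathcal L_{GH}$.

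**Definition 2.** *A* sample *is a list of $N$ examples, each a vector in $D^n$ with a label $+1$ or $-1$. It is* balanced *if the two labels are equally frequent, and* boolean *if its vectors lie in $\{0,1\}^n$. Its examples are* distinct *if no vector occurs twice. The* advantage *of a classifier is the number of examples it labels correctly, minus $N/2$. A relation is identified with the classifier that outputs $+1$ exactly on its tuples.*

Boolean star-nested Horn relations are the double Horn functions of Eiter, Ibaraki and Makino [6], which are decision lists of a special form [7]. If some split makes no error, Rivest's greedy algorithm [16] finds one in polynomial time.

Once errors are allowed, a good deal is known from agnostic learning. Feldman [9] proved that it is NP-hard to find a conjunction of accuracy $1/2+\varepsilon$ when one of accuracy $1-\varepsilon$ exists, for every constant $\varepsilon>0$. He reached $\varepsilon=2^{-(\log n)^\beta}$, for every $\beta<1$, assuming that NP has no randomised quasi-polynomial algorithms. For constant $\varepsilon$, Feldman, Guruswami, Raghavendra and Wu [10] allowed the output to be any halfspace, and hence any decision list. After adding a negated copy of each feature, their theorem already implies that the problem of [3] is NP-hard.

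Khot and Saket [12] showed hardness of fitting a two-term DNF with constant accuracy above $1/2$ by a DNF with constantly many terms. Ghoshal and Saket [11] extended this, and the result of [10], to any function of constantly many halfspaces. Polynomial gaps in the number of terms were obtained from graph colouring by Alekhnovich et al. [1].

Our main result, Theorem 4, keeps the accuracy of the best split at $1-2^{-(\log N)^\beta}$ and assumes only P ≠ NP. It lowers the attainable accuracy to $1/2+N^{\delta-1}$, which is inverse-polynomially close to $1/2$ in terms of either $N$ or $n$. It also remains meaningful for classifiers that combine up to $N^{1-2\delta}$ tests. To our knowledge, these bounds are new even when all the tests are conjunctions. Unlike the results of [10, 11], ours does not apply to arbitrary halfspaces.

In Section 2 we bound the advantage of a classifier by the length of a combinatorial pattern, which we call a ladder. In Section 3 we give the reduction, and in Section 4 we apply it to impurity measures and to whole trees. In Section 5 we show that the bound on the advantage is essentially the best possible.

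## 2 Star-Nested Splits and Decision Lists

A *decision list* is a sequence of rules, each consisting of a UI-literal and an output $\pm1$, followed by a default output. It returns the output of the first rule whose literal is true, or the default if there is no such rule. The following lemma is known in the boolean case [6, 7].

**Lemma 1.** *A relation is generalised star-nested Horn (respectively anti-Horn) iff it is computed by a decision list whose literals are all negative (respectively positive).*

*Proof.* We treat the Horn case, the other being symmetric. Given a formula as in Definition 1, build a list in stages $i=0,\dots,k$. At stage $i$, first add a rule with output $+1$ for each literal of $S_i\setminus S_{i-1}$ (there are none when $i=0$). If $\bigvee S_i$ is a clause, end the list with default $-1$. Otherwise add a rule $(\neg\pi,-1)$ for each clause $\pi\vee\bigvee S_i$. If all stages are completed, the default is $+1$.

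An input that reaches stage $i$ satisfies all clauses of the earlier stages and falsifies every literal of $S_{i-1}$. If it satisfies a literal of $S_i$, it satisfies all remaining clauses. If not, each clause of stage $i$ reduces to its positive literal, or is false if it has none. The list therefore computes the formula.

Conversely, take a list with negative literals. For each rule $(\neg\pi,-1)$, form the clause consisting of $\pi$ and the literals of all earlier rules with output $+1$. If the default is $-1$, add the clause consisting of the literals of all rules with output $+1$. These clauses are star-nested, and one of them is false exactly when the list returns $-1$. □

**Example 1.** *The formula $x_1\wedge(\neg x_2\vee x_3)\wedge(\neg x_2\vee\neg x_4)$ corresponds to the list $(\neg x_1,-1)$, $(\neg x_2,+1)$, $(\neg x_3,-1)$, $(\neg x_4,+1)$ with default $-1$.*

Call a test *elementary* if its restriction to $\{0,1\}^n$ is a decision list, with literals of either sign, or depends on at most four features. On $\{0,1\}^n$ each UI-literal is a boolean literal or a constant. By Lemma 1, every relation of $\mathcal L_{GH}\cup\mathcal L_{GA}\cup\mathcal L_{GS}$ is therefore elementary.

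Our hard samples consist of pairs of oppositely labelled examples that are difficult to tell apart.

**Definition 3.** *A boolean sample is* paired *if it consists of examples $\mathbf x_v^+$ and $\mathbf x_v^-$, labelled $+1$ and $-1$, for $v$ in some index set, and there are pairwise disjoint sets of features $Z_v$ such that $\mathbf x_v^+$ and $\mathbf x_v^-$ agree outside $Z_v$. A* ladder *of length $h$ consists of distinct indices $v_1,\dots,v_h$, features $z_j\in Z_{v_j}$ and bits $b_j$ such that*
$$\mathbf x^+_{v_i}[z_j]=b_j\qquad\text{whenever } j<i.$$

**Lemma 2.** *Suppose that every ladder of a paired sample has length at most $h$, where $h\ge4$. Then every classifier that is a function of the outcomes of $s$ elementary tests has advantage at most $sh$.*

*Proof.* Say that a function *separates* $v$ if it takes different values on $\mathbf x_v^+$ and $\mathbf x_v^-$. A classifier is correct on exactly one example of each pair that it does not separate. Its advantage is thus at most the number of pairs it separates. Each such pair is separated by one of the $s$ tests, so it suffices to show that an elementary test separates at most $h$ pairs.

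A test depending on at most four features separates at most four pairs, because the sets $Z_v$ are disjoint.

Now consider a decision list. For each separated $v$, take the first rule whose literal is true on at least one example of the pair. This rule exists, and its literal is true on only one of the two examples, since otherwise they would receive the same output. Its feature therefore lies in $Z_v$, so different pairs give different rules.

Order the separated pairs as $v_1,v_2,\dots$ according to the positions of these rules. Let $z_j$ be the feature of the rule for $v_j$, and let $b_j$ be the value that falsifies its literal. For $j<i$, this literal is false on both examples of $v_i$. We have obtained a ladder. □

**Example 2.** *Given a graph, take one feature for each vertex and let $Z_v=\{v\}$. Let $\mathbf x_v^+$ be zero exactly on the neighbours of $v$, and let $\mathbf x_v^-$ be zero on $v$ as well. This encoding is similar in spirit to that of Pitt and Valiant [15].*

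*The conjunction of the features in an independent set $I$ has advantage $|I|$. Conversely, for a list with negative literals, the proof of Lemma 2 gives a ladder with all $b_j=1$, whose indices form an independent set. The best advantage of a star-nested Horn split is therefore the independence number of the graph.*

Together with the hardness of independent set [17], Example 2 already gives an inapproximability ratio of $N^{1-\delta}$ for the advantage. However, the best split is then guaranteed only an accuracy of $1/2+o(1)$. This says little about data on which a learner has something to find. Nor can a better choice of graphs give accuracy close to 1, since an independent set containing almost all vertices can be approximated using a maximal matching. The next section uses large sets $Z_v$ to get past this obstacle.

## 3 Hardness of Finding a Split

Our features represent tuples of satisfying local assignments of a constraint system, as in the reduction of Feige et al. [8]. The tuples are chosen by a disperser, as in [17]. Each positive example also bets against a sparse set of variable–value pairs, in the spirit of the tests in [9, 10]. A true solution wins against almost all bets, whereas the features of a long ladder must use so many values that they cannot.

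### 3.1 Three Known Results

**Theorem 1** (Dinur, Fischer, Kindler, Raz and Safra [4]). *For every $\theta\in(0,1)$ there are constants $q$ and $c$ for which the following problem is NP-hard. The input is a system of $m$ constraints, each on at most $q$ variables, over an alphabet $\Sigma$ with*
$$2^{(\log m)^\theta/c}\le|\Sigma|\le2^{c(\log m)^\theta}.$$
*The task is to distinguish satisfiable systems from systems in which no assignment satisfies more than a fraction $2^{-(\log m)^\theta/c}$ of the constraints.*

The constraints in [4] are quadratic equations over a field. We use only the fact that the satisfying assignments of each constraint can be listed in polynomial time.

**Theorem 2** (Zuckerman [17, Theorem 1.9]). *Let $\rho>0$ be a constant and let $\eta=\eta(\ell)\in[2^{-\ell},1/2]$. There is an efficiently computable family of maps $\{0,1\}^\ell\times[t]\to\{0,1\}^{\ell'}$, with $t=O(\ell/\log(1/\eta))$ and $\ell'=\Omega(\ell)$, such that the image of $U\times[t]$ has at least $\eta2^{\ell'}$ elements whenever $|U|\ge2^{\rho\ell}$. The implied constants depend only on $\rho$.*

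**Theorem 3** (Barak, Kindler, Shaltiel, Sudakov and Wigderson [2]). *For every constant $\rho>0$ and all large enough $\ell$, there is a polynomial-time computable function $\mathrm{Ram}:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}$ that takes both values on $U\times V$ whenever $|U|,|V|\ge2^{\rho\ell}$.*

### 3.2 Parameters, Lists and Bets

Fix $\beta,\delta\in(0,1)$, choose $\theta\in(\beta,1)$ and put $\rho=\delta/3$. Take an instance of the problem in Theorem 1. We may assume that $m$ is large and that each constraint on its own is satisfiable, since the other instances can be decided directly.

Identify $\Sigma$ with a cyclic group. By repeating variables, give each constraint exactly $q$ *slots*. Let $E$ be the set of all $qm$ slots, and let $\mathrm{var}(e)$ be the variable in slot $e$. Variables that occur in no slot are discarded.

Set
$$\ell=\lceil C\log m\rceil,\qquad M=\lceil2^{\rho\ell}\rceil,\qquad g=2^{\lfloor\gamma\ell^\theta\rfloor}.$$
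The constant $C$ is chosen large enough that $M\ge m^2$ and that the output length in Theorem 2 satisfies $2^{\ell'}\ge m^4$. The constant $\gamma>0$ is then chosen small enough that $g^{4q+2}\le2^{(\log m)^\theta/c}$. For large $m$ we have
$$qm|\Sigma|\le M,\qquad 2(2q)^q<g\le|\Sigma|,\qquad \log|\Sigma|=O(\log g).\tag{1}$$
In a *negative* instance, no assignment satisfies more than $m/g^{4q+2}$ constraints.

Suppose that each variable $y$ is given a list $L(y)\subseteq\Sigma$. The lists *cover* a constraint if it has a satisfying assignment whose values all come from the corresponding lists. The next lemma is a standard argument, used for example in [5].

**Lemma 3.** *In a negative instance, lists that cover at least $m/g$ constraints satisfy $\sum_{e\in E}|L(\mathrm{var}(e))|>g^3|E|$.*

*Proof.* Suppose not. Then at most $m/(2g)$ slots have a list longer than $2qg^4$. Hence at least $m/(2g)$ covered constraints have no such slot. Give each variable with a non-empty list a uniformly random value from that list. Each of these constraints is satisfied with probability at least $(2qg^4)^{-q}$. By (1), the expected number of satisfied constraints is at least
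$$\frac{m}{2(2q)^q\,g^{4q+1}}>\frac{m}{g^{4q+2}},$$
a contradiction. □

Let $W=E\times\Sigma$. Choose a prime $p$ with $|W|\le p\le2|W|$, and regard $W$ as a subset of $\mathbb Z_p$. Put $r=\lceil|\Sigma|/g\rceil$, so that $r\le2|\Sigma|/g$. For each $(\alpha_0,\alpha_1)\in\mathbb Z_p^2$, define the *bet*
$$W\cap\{\alpha_0+j\alpha_1:0\le j<r\}.$$
Bets are counted by their indices, so there are $p^2$ of them. Each has at most $r$ elements.

**Lemma 4.** *If $H\subseteq W$ and $|H|>g^3|E|$, then fewer than $p^2/g$ bets are disjoint from $H$.*

*Proof.* For uniformly random $(\alpha_0,\alpha_1)$, the $r$ points $\alpha_0+j\alpha_1$ are uniform and pairwise independent. Each lies in $H$ with probability $\mu=|H|/p>g^3/(2|\Sigma|)$. By Chebyshev's inequality, the probability that none lies in $H$ is at most $1/(r\mu)<2/g^2\le1/g$. □

We now attach constraints and bets to each string of length $\ell$.

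**Lemma 5.** *In polynomial time, one can assign to each $v\in\{0,1\}^\ell$ a sequence of $t=O(\ell/\log g)$ constraints and a sequence of $t$ bets, so that any $M$ strings together receive at least $m/g$ different constraints and at least $p^2/g$ different bets.*

*Proof.* Let $X=[m]\times\mathbb Z_p^2$. For large $m$ we have $|X|\le m^4\le2^{\ell'}$. Apply Theorem 2 with $\eta=2/g$, and map $\{0,1\}^{\ell'}$ onto $X$ by reducing modulo $|X|$. Each fibre has at most $2\cdot2^{\ell'}/|X|$ elements. Any $M$ strings therefore reach at least $|X|/g$ elements of $X$. Both projections of such a subset of $X$ have density at least $1/g$. □

### 3.3 The Sample

There is one pair of examples for each $v\in\{0,1\}^\ell$, so $N=2^{\ell+1}$. Define
$$B(v)=\{(\mathrm{var}(e),\sigma):(e,\sigma)\text{ belongs to one of the bets of }v\}.$$
This set has at most $tr$ elements.

For each string $u$, the set $Z_u$ contains a feature $z_{u,\tau,a}$ for every choice of

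- a tuple $\tau=(\tau_1,\dots,\tau_t)$, where $\tau_i$ is a satisfying assignment of the $i$-th constraint of $u$, and
- a *shift* $a\in\Sigma$.

The assignments $\tau_i$ need not agree with each other. The feature $z_{u,\tau,a}$ *claims* the pair $(y,\tau_i(y)+a)$ for each $i$ and each variable $y$ of the $i$-th constraint of $u$.

A string $v$ *blocks* a feature $z\in Z_u$ if
$$u\ne v,\qquad \mathrm{Ram}(u,v)=1,\qquad\text{and}\qquad z\text{ claims a pair in }B(v).$$

The example $\mathbf x_v^+$ is 0 on the features blocked by $v$, and 1 on all other features of the sets $Z_u$. The example $\mathbf x_v^-$ is obtained from it by setting all features of $Z_v$ to 0. Finally, we append $\ell$ features that spell out $v$ in both examples of the pair.

The sample is paired and balanced. Its examples are distinct, because of the appended features and because each $Z_v$ is non-empty. By (1) and Lemma 5,
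$$|Z_u|\le|\Sigma|^{qt+1}=2^{O(\ell)}.$$
Hence there are $N^{O(1)}$ features, and the sample can be built in time polynomial in $m$.

### 3.4 Satisfiable Instances

**Proposition 1.** *If the system is satisfiable, there are at most $(\log N)^{1-\beta}$ conjunctions of positive literals whose disjunction classifies the sample without error. The first of them alone makes at most $2^{-(\log N)^\beta}N$ errors.*

*Proof.* Let $\sigma^*$ be a solution, and let $\tau^*(u)$ be the tuple of its restrictions to the constraints of $u$. For each shift $a$, define
$$T_a=\bigwedge_{u\in\{0,1\}^\ell}z_{u,\tau^*(u),a}.$$
Each $T_a$ contains a feature of every $Z_v$, so it rejects all negative examples.

The features of $T_a$ claim only pairs of the form $(y,\sigma^*(y)+a)$. Thus $T_a$ can reject $\mathbf x_v^+$ only if $B(v)$ contains such a pair. Each element of $B(v)$ has this form for exactly one $a$. A given positive example is therefore rejected for at most a fraction
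$$\frac{tr}{|\Sigma|}\le\varepsilon:=\frac{2t}{g}$$
of the shifts.

By averaging, for any set of positive examples there is a shift $a$ such that $T_a$ rejects at most a fraction $\varepsilon$ of them. Choose shifts successively in this way, each time for the examples not yet accepted. The first conjunction makes at most $\varepsilon N/2$ errors, and no error remains after $\lfloor\ell/\log(1/\varepsilon)\rfloor+1$ choices.

Since $t=O(\ell)$, we have $\log(1/\varepsilon)=\Omega(\ell^\theta)$. Both bounds follow for large $m$, because $\theta>\beta$ and $\log N=\ell+1$. □

### 3.5 Negative Instances

**Proposition 2.** *In a negative instance, every ladder has length less than $8M^2$.*

*Proof.* Suppose that there is a ladder of length $8M^2$. Keep $4M^2$ of its positions that have the same bit $b$. Let $U$ consist of the indices at the first $2M^2$ of these positions, and let $V$ consist of the others. Write $z_u\in Z_u$ for the ladder feature of $u\in U$. The sets $U$ and $V$ are disjoint, and
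$$\mathbf x_v^+[z_u]=b\qquad\text{for all }u\in U,\ v\in V.$$

If $b=0$, every $v\in V$ blocks every $z_u$. Then $\mathrm{Ram}$ is constant on $U\times V$, contrary to Theorem 3. So $b=1$, and no $v\in V$ blocks any $z_u$.

We first remove the effect of $\mathrm{Ram}$. Call a variable–value pair *$U$-rare* if it is claimed by fewer than $M$ of the features $z_u$. Call it *$V$-rare* if it belongs to $B(v)$ for fewer than $M$ indices $v\in V$. Every pair is rare in at least one sense. Otherwise, Theorem 3 would give $u\in U$ and $v\in V$ such that $z_u$ claims the pair, $B(v)$ contains it and $\mathrm{Ram}(u,v)=1$. Then $v$ would block $z_u$.

Delete from $U$ each $u$ whose feature claims a $U$-rare pair. Delete from $V$ each $v$ such that $B(v)$ contains a $V$-rare pair. By (1) there are at most $M$ variable–value pairs, so fewer than $M^2$ indices are deleted on each side. The remaining sets $U'$ and $V'$ have at least $M^2$ elements each, and
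$$\text{no }z_u\text{ with }u\in U'\text{ claims a pair in }B(v)\text{ with }v\in V'.\tag{2}$$

Since $|\Sigma|\le M$, there is a set $U''\subseteq U'$ of at least $M$ indices whose features have the same shift $a$. Let $L(y)$ be the set of values $\sigma$ such that $(y,\sigma)$ is claimed by some $z_u$ with $u\in U''$. The translated lists $L(y)-a$ cover every constraint received by a string of $U''$. By Lemma 5 there are at least $m/g$ such constraints. Translation preserves the sizes of lists, so Lemma 3 shows that
$$H=\{(e,\sigma)\in W:\sigma\in L(\mathrm{var}(e))\}$$
has more than $g^3|E|$ elements.

By Lemma 5, the strings of $V'$ receive at least $p^2/g$ bets. By Lemma 4, one of these bets contains an element $(e,\sigma)$ of $H$. The pair $(\mathrm{var}(e),\sigma)$ then lies in $B(v)$ for some $v\in V'$ and is claimed by $z_u$ for some $u\in U'$. This contradicts (2). □

### 3.6 The Gap Theorem

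**Theorem 4.** *Let $\beta,\delta\in(0,1)$ be constants. Given a balanced sample of $N$ distinct boolean examples with $N^{O(1)}$ features, it is NP-hard to distinguish the following two cases.*

1. *A disjunction of at most $(\log N)^{1-\beta}$ conjunctions of positive literals makes no error, and one of these conjunctions alone has accuracy at least $1-2^{-(\log N)^\beta}$.*
2. *For every $s\geq 1$, every function of $s$ elementary tests has advantage at most $sN^\delta$.*

*The same holds with negative literals in case 1.*

*Proof.* Apply the construction of Section 3.3 to the problem of Theorem 1. A satisfiable instance gives case 1 by Proposition 1. For large $m$ we have
$$4\le 8M^2\le32\cdot2^{2\delta\ell/3}\le N^\delta.$$
A negative instance therefore gives case 2, by Proposition 2 and Lemma 2. For the last statement, exchange 0 and 1 in every example. This preserves the class of elementary tests on $\{0,1\}^n$. □

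## 4 Consequences for Learning Trees

The results of this section hold for every fixed domain size $d\ge2$. We state them for $\mathcal L_{GH}$. By symmetry they also hold for $\mathcal L_{GA}$.

### 4.1 Impurity Measures

An *impurity measure* is a continuous concave function $\phi:[0,1]\to[0,1]$ with $\phi(\xi)=\phi(1-\xi)$, $\phi(0)=0$ and $\phi(1/2)=1$. Examples are the normalised Gini index $4\xi(1-\xi)$, the binary entropy, and the normalised error rate $2\min(\xi,1-\xi)$.

Suppose that a split divides a balanced sample into parts of sizes $N_1$ and $N_2$, with proportions $\xi_1$ and $\xi_2$ of positive examples. Its *impurity decrease* is
$$1-\frac{N_1}{N}\phi(\xi_1)-\frac{N_2}{N}\phi(\xi_2),$$
where an empty part contributes nothing.

**Corollary 1.** *Fix an impurity measure and $\delta\in(0,1)$, and consider balanced samples of $N$ distinct examples. A split in $\mathcal L_{GH}$ whose impurity decrease is within a factor $N$ of the optimum can be found in polynomial time. Unless* P = NP*, the factor $N^{1-\delta}$ cannot be achieved in polynomial time, even on samples for which the optimum is $1-o(1)$.*

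*Proof.* Take an example $\mathbf a$ with the largest sum of coordinates. The conjunction of the literals $x_i\ge a_i$ with $a_i>0$ accepts no other example. Its impurity decrease is at least $1/N$, and the optimum is at most 1.

For the lower bound, let $e$ be the fraction of examples misclassified when each part of a split receives its majority label. Concavity gives $\phi(\xi)\ge2\min(\xi,1-\xi)$. Together with Jensen's inequality, this shows that the impurity decrease lies between $1-\phi(e)$ and $1-2e$.

Apply Theorem 4 with $\delta/2$ in place of $\delta$. In case 1 the optimum is $1-o(1)$. An $N^{1-\delta}$-approximation would therefore return a split with $1-2e\ge N^{\delta-1}/2$. Its majority labelling would have advantage $(1/2-e)N\ge N^\delta/4$, which exceeds $N^{\delta/2}$ for large $N$. No such split exists in case 2, so the two cases could be distinguished. □

### 4.2 Whole Trees

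One might hope to compensate for poor splits by growing a larger tree or by combining several trees. This fails until the model has almost as many nodes as there are examples.

**Corollary 2.** *Let $\beta,\delta\in(0,1)$ and let $\mathcal L=\mathcal L_{GH}\cup\mathcal L_{GA}\cup\mathcal L_{GS}$. Unless* P = NP*, no polynomial-time algorithm solves the following problem.*

- *The input is a balanced sample of $N$ distinct examples that some $\mathcal L_{GH}$-DT with at most $(\log N)^{1-\beta}$ internal nodes classifies without error.*
- *The output is an $\mathcal L$-DT, or a weighted vote of $\mathcal L$-DTs, with at most $N^{1-\delta}$ internal nodes in total and accuracy at least $1/2+N^{-\delta/2}$ on the sample.*

*Moreover, unless* P = NP*, the minimum number of internal nodes of an error-free $\mathcal L_{GH}$-DT cannot be approximated within a factor $N^{1-\delta}$ in polynomial time.*

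*Proof.* Apply Theorem 4 with $\delta/3$ in place of $\delta$. In case 1, testing the conjunctions one after another gives an error-free $\mathcal L_{GH}$-DT of the required size. In case 2, any permitted output has advantage at most $N^{1-2\delta/3}<N^{1-\delta/2}$. Running the algorithm for its time bound and checking its output would thus distinguish the cases.

For the last statement, an error-free tree in case 2 has advantage $N/2$, so it has at least $N^{1-\delta/3}/2$ internal nodes. For large $N$, this is more than $N^{1-\delta}$ times the bound in case 1. □

The exponent is optimal. Any $N$ distinct examples can be classified without error by a classical decision tree with at most $N-1$ internal nodes, found in polynomial time by splitting until every leaf holds one example.

## 5 Finding Splits of Small Advantage

We now show that $N^\delta$ cannot be substantially lowered in Theorem 4. The reason is that a small advantage, if it is attainable at all, is attainable with few features.

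Fix a balanced boolean sample and put $w=\lceil\log N\rceil+2$. For a set $S$ of features, let $f(S)$ be the sum of the labels of the examples that are 1 on all of $S$. Thus $f(\emptyset)=0$. The *variation* of a chain $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_k$ is
$$\sum_{j=1}^k|f(S_j)-f(S_{j-1})|+|f(S_k)|.$$

Consider a list with literals $\neg x_{i_1},\dots,\neg x_{i_k}$, and let $S_j=\{i_1,\dots,i_j\}$. The labels of the examples leaving at rule $j$ sum to $f(S_{j-1})-f(S_j)$. Those reaching the default sum to $f(S_k)$. With the best choice of outputs, the advantage is therefore half the variation of this chain.

Refining a chain cannot decrease its variation. By Lemma 1, the best advantage of a star-nested Horn split is thus half the largest variation of a chain, and a chain ending in $S_k$ yields a split on $|S_k|$ features.

The next lemma adapts to integer-valued functions an argument of Knop, Lovett, McGuire and Yuan [13] on sparse polynomials, which builds on Nisan and Szegedy [14].

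**Lemma 6.** *Let $K\ge1$ be an integer and let $T\subseteq T'$ be sets of features. Suppose that $|f(S)|<K$ whenever $T\subseteq S\subsetneq T'$, and that $f(T'\setminus\{i\})\ne f(T')$ for every $i\in T'\setminus T$. Then $|T'\setminus T|\le8Kw^2$.*

*Proof.* Let $I=T'\setminus T$. For $\mathbf y\in\{0,1\}^I$, put $F(\mathbf y)=f(T'\setminus\{i:y_i=1\})$. Each example that is 1 on $T$ contributes to $F$ its label times the product of the $y_i$ over its zero coordinates in $I$. Hence $F$ is a sum of at most $N$ signed monomials.

Let $\Delta=\max(K,|F(\mathbf 0)|)$, so that $|F|\le\Delta$ everywhere. For each unit vector $\mathbf e_i$, the integer $F(\mathbf e_i)$ differs from $F(\mathbf 0)$ and has absolute value at most $K-1$. Consequently
$$|F(\mathbf e_i)-F(\mathbf 0)|\ge\Delta-K+1\ge\Delta/K.$$
Choose $I_1\subseteq I$, of size at least $|I|/2$, on which these differences all have the same sign.

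Keep each element of $I_1$ independently with probability $1/2$, and set all other variables to 0. With probability at least $1/2$, at least half of $I_1$ is kept. The probability that some monomial of degree greater than $w$ survives is at most $N2^{-w-1}\le1/8$. So there is a set $I_2\subseteq I_1$, of size at least $|I|/4$, on which the restricted polynomial has degree at most $w$.

Let $Q(\xi)$ be the expectation of this restricted polynomial when each variable of $I_2$ equals 1 independently with probability $\xi$. Then $Q$ has degree at most $w$, and $|Q|\le\Delta$ on $[0,1]$. The Markov brothers' inequality gives $|Q'(0)|\le2w^2\Delta$. On the other hand,
$$|Q'(0)|=\Big|\sum_{i\in I_2}\big(F(\mathbf e_i)-F(\mathbf 0)\big)\Big|\ge\frac{|I|\,\Delta}{4K}.$$
The two bounds give $|I|\le8Kw^2$. □

**Theorem 5.** *Let $K\ge1$ be an integer. If a star-nested Horn split has advantage at least $K$ on a balanced boolean sample, then so does one that involves at most $16K^2w^2$ features. Such a split can be found, or shown not to exist, in time $(n+1)^{O(K^2\log^2N)}N^{O(1)}$.*

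*Proof.* Suppose first that $|f(S)|\ge K$ for some $S$, and take $S$ minimal with this property. Lemma 6, with $T=\emptyset$ and $T'=S$, gives $|S|\le8Kw^2$. The chain $\emptyset\subseteq S$ has variation at least $2K$.

Otherwise $|f|<K$ everywhere. Take a chain of variation at least $2K$, and delete each set on which $f$ has the same value as on its predecessor. Every remaining step contributes at least 1. By truncating the chain if necessary, we may assume that it has $k\le2K$ steps and still has variation at least $2K$.

Put $T_0=\emptyset$. For $j=1,\dots,k$, choose $T_j$ minimal subject to
$$T_{j-1}\subseteq T_j\subseteq S_j\qquad\text{and}\qquad f(T_j)=f(S_j).$$
Such a set exists, since $S_j$ satisfies both conditions. By minimality, Lemma 6 applies to $T_{j-1}\subseteq T_j$. Hence $|T_k|\le2K\cdot8Kw^2$, and the new chain has the same variation as the old one.

The algorithm tries every sequence of at most $16K^2w^2$ features and gives each rule, and the default, its majority output. □

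**Corollary 3.** *If Theorem 4 holds with $N^\delta$ replaced by a function that is $N^{o(1)}$, then every problem in* NP *can be solved in time $O(2^{\lambda^\varepsilon})$ on inputs of length $\lambda$, for every $\varepsilon>0$.*

*Proof.* Fix $\zeta\in(0,1)$ and apply Theorem 5 with $K=\lceil N^\zeta\rceil$. For large $N$, a split of advantage $K$ exists in case 1 and does not exist in the modified case 2. The cases are therefore distinguished in time $2^{O(N^{2\zeta}\log^2N\,\log (n+1))}$. The reduction takes polynomial time, and $\zeta$ is arbitrary. □

## 6 Conclusion

Star-nested Horn trees are easy to explain, but in the worst case they are almost as hard to fit as any model can be. Unless P = NP, a polynomial-time learner cannot improve appreciably on isolating the examples one at a time. This remains true when a single split is nearly perfect and a tree with fewer than $\log N$ splits is exact. The exponents in the approximation ratios are optimal on balanced samples of distinct examples, and the bound $N^\delta$ on the advantage is optimal in the sense of Corollary 3.

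Three questions remain. The first is whether the error rate $2^{-(\log N)^\beta}$ in Theorem 4 can be made inverse-polynomial. It cannot be made zero unless P = NP, by Rivest's algorithm, and in our proof it is determined by the parameters of Theorem 1. The second is whether the error-free tree in case 1 can be taken to have a constant number of nodes. The third is whether comparable bounds hold when the learner may also use linear equations over GF(2) or oblique tests, to which Lemma 2 does not apply.
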